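\documentclass[12pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title[Exact moment conditions for Wasserstein projection]{Exact moment conditions in the central limit theorem for Wasserstein projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider the cost of projecting $\mu$, in $W_p^p$ with $p>1$, onto the measures on $\R^d$ dominated by $\nu$ in the convex order. When $\nu$ is sampled, Ruan gave a central limit theorem under $2p+\varepsilon$ moments on both marginals and suggested that this is sharp. We find the exact condition. Let $\mu$ have $a\ge p$ moments and $\nu$ have $b>1$ moments. With suitable centering, the theorem holds for all such pairs with a unique dual potential if and only if
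\[
\beta:=\max\Big\{1-\frac1b-\frac{p-1}{a},\ \Big(1-\frac1b\Big)\frac{a-p}{a-1}\Big\}\ge\frac12 .
\]
The second term goes beyond H\"older's inequality. For $0<\beta<1/2$ the fluctuations are $o(n^{-\beta})$ in probability, and examples with positive densities show that no faster rate holds. The theorem can fail even when the dual potential is affine and square integrable. For $\beta>0$ the worst-case exponent of the estimation error is $\min\{\beta,1/2,2/d\}$. If $d\le3$, $\beta>1/2$ and the potential is unique, the theorem can be centered at the population cost. Sampling of $\mu$, or of both marginals, is treated as well.
\end{abstract}
\maketitle

\section{Introduction and main results}

Wasserstein projection measures how far two probabilities on $\R^d$ are from being in convex order. For $p>1$, the backward projection cost is
\[
T(\mu,\nu)=T_p(\mu,P_{\le\nu})=\inf_{\zeta\le_{cx}\nu}W_p^p(\mu,\zeta),
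\]
and $\nu$ is called the vertex of the cone $P_{\le\nu}=\{\zeta:\zeta\le_{cx}\nu\}$. The cost is finite as soon as $\mu$ has $p$ moments and $\nu$ has a mean. The tails of the two marginals thus play different roles. This article determines how they trade off in the limit theorems.

The projection was introduced by Alfonsi, Corbetta and Jourdain \cite{ACJ}. Its cost equals the barycentric weak transport cost \cite{GRST,GJ}. Duality is developed in \cite{KR,BPRS}, and a test of convex order is built on it in \cite{KKRW}. Backhoff-Veraguas, Beiglb\"ock and Pammer \cite{BBP} found a qualitative form of the asymmetry: continuity of $T$ in the vertex needs only $W_1$ convergence.

For classical optimal transport, del Barrio and Loubes \cite{dBL} obtained central limit theorems by linearizing with the Efron--Stein inequality. With Gonz\'alez-Sanz \cite{dBGL} they reached $2p$ moments on both marginals, and showed that $2p$ moments of the sampled marginal are needed in general. Rates for heavy tails are given in \cite{FG,SH}.

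The closest work is that of Ruan \cite{Ruan}, who carries the linearization over to the projection. His theorem for sampled $\mu$ assumes $2p$ moments of $\mu$ and $p$ moments of $\nu$. His theorems for a sampled vertex assume $2p+\varepsilon$ moments of both. In \cite[Section 9]{Ruan} he argues, without a counterexample, that the latter assumption is probably sharp.

To describe our results, let $\mu$ have $a$ moments and $\nu$ have $b$ moments, where $p\le a<\infty$ and $1<b<\infty$. Put
\begin{equation}\label{eq:exp}
\alpha=1-\frac pa,\qquad
\beta=\begin{cases}
1-\dfrac1b-\dfrac{p-1}{a},& b\ge a,\\[2mm]
\Big(1-\dfrac1b\Big)\dfrac{a-p}{a-1},& b\le a.
\end{cases}
\end{equation}
In each case $\beta$ is the larger of the two expressions. Let $\mu_n,\nu_n$ be the empirical measures of independent i.i.d.\ samples. Each sampling scheme has a statistic $S_n$ and an exponent $\gamma$:
\[
\begin{array}{l|c|c|c}
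 &\text{non-vertex}&\text{vertex}&\text{double}\\ \hline
S_n&T(\mu_n,\nu)&T(\mu,\nu_n)&T(\mu_n,\nu_n)\\
\gamma&\alpha&\beta&\min\{\alpha,\beta\}
\end{array}
\]

If $\gamma\ge1/2$ and the dual potential is unique, then $\sqrt n(S_n-c_n)$ is asymptotically normal for suitable constants $c_n$. If $0<\gamma<1/2$, then $n^\gamma(S_n-c_n)\to0$ in probability (Theorem \ref{thm:clt}). Conversely, in every dimension and for every $\omega_n\to\infty$, there is a pair with positive densities for which no centering makes $\omega_nn^\gamma(S_n-c_n)$ tight (Theorem \ref{thm:sharp}). So $\gamma\ge1/2$ is the exact moment condition. In the vertex case it reads
\[
b\ge2p,\quad a\ge\frac{2(p-1)b}{b-2},\qquad\text{or}\qquad
2<b\le2p,\quad a\ge1+\frac{2(p-1)(b-1)}{b-2}.
\]
The point $a=b=2p$ is admissible, and it is only the corner at which two boundary curves meet.

The first curve is the one predicted by H\"older's inequality, applied to $|X|^{p-1}|Y|$ with $X\sim\mu$ and $Y\sim\nu$. The second is better than that prediction. For example, if $p=2$ and $\nu$ has three moments, then $\mu$ needs five moments, while H\"older's inequality asks for six. With fewer than five, the theorem can fail for a pair whose dual potential is affine. Thus a finite limiting variance is not enough.

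The second curve comes from the martingale constraint. A point $x$ is sent to a barycenter of size $O(1+|x|)$, and by Carath\'eodory's theorem at most $d+1$ atoms of $\nu_n$ are needed to form it. Lemma \ref{lm:move} shows that moving one of these atoms, even very far, costs $O(1+|x|^p)$ at $x$, apart from a small global correction.

The same exponent governs the estimation error. For $\gamma>0$, the worst-case exponent of $S_n-T(\mu,\nu)$ is $\min\{\gamma,1/2,2/d\}$. If $d\le3$, $\gamma>1/2$ and the potential is unique, one may take $c_n=T(\mu,\nu)$ (Theorem \ref{thm:bias}). The term $2/d$ comes from the entropy of convex functions, as in \cite{CRLVP,MNW} for classical transport. We do not decide when the population centering is allowed on the boundary $\gamma=1/2$.

Our proofs do not rely on the results of \cite{Ruan}. The variance bound in \cite[Section 7]{Ruan} uses that replacing $X_i$ by $X_i'$ moves $\mu_n$ by at most $|X_i-X_i'|/n$ in $W_p$, whereas the coupling used there gives $n^{-1/p}|X_i-X_i'|$. Lemma \ref{lm:move} takes the place of that step.

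\section{Notations and preliminaries}

We write $h(z)=|z|^p$, $h^*$ for its Legendre transform, and $P_q$ for the probabilities on $\R^d$ with finite $q$-th moment. Also $\mu f=\int f\,d\mu$, $m_\nu$ is the mean of $\nu$, and $B(z,M)$ is a closed ball. The positive constants $c,C$ may change from line to line and never depend on $n$.

Let $\mu\in P_p$ and $\nu\in P_1$. The cone $P_{\le\nu}$ is weakly compact, so Strassen's theorem and Jensen's inequality give
\[
T(\mu,\nu)=\min\{Eh(X-\bar X):X\sim\mu,\ Y\sim\nu\},\qquad \bar X=E[Y\mid X].
\]
A minimizer $(X,Y)$ is called an optimal coupling.

A \emph{potential} is a proper l.s.c.\ convex function $\varphi:\R^d\to(-\infty,\infty]$. Its transform is
\[
\psi(x)=Q\varphi(x)=\min_y\{\varphi(y)+h(x-y)\}.
\]
The minimum is attained at a unique point $\bar x$. The convex function $\psi$ is touched from above at $x$ by $\varphi(\bar x)+h(\cdot-\bar x)$. Hence $\psi$ is $C^1$, and $\nabla\psi(x)=\nabla h(x-\bar x)\in\partial\varphi(\bar x)$. The corresponding supporting function of $\varphi$ at $\bar x$ is
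\begin{equation}\label{eq:ell}
\ell_x(y)=\psi(x)+\nabla\psi(x)\cdot(y-x)+h^*(\nabla\psi(x)).
\end{equation}
Every coupling satisfies
\begin{equation}\label{eq:chain}
\psi(X)\le h(X-\bar X)+\varphi(\bar X)\le h(X-\bar X)+E[\varphi(Y)\mid X],
\end{equation}
which gives the weak duality $T(\mu,\nu)\ge\mu\psi-\nu\varphi$.

\begin{definition}
A potential is optimal for $(\mu,\nu)$ if $\nu\varphi=0$ and $\mu\psi=T(\mu,\nu)$. The pair satisfies \textup{(U)} if any two optimal potentials agree $\nu$-a.e.
\end{definition}

We use the following known results.
\begin{itemize}
\item[(a)] If $\mu,\nu\in P_p$, an optimal potential exists \cite[Theorem 3.1]{BPRS}.
\item[(b)] $T$ is continuous on $P_p\times P_1$ for $W_p\times W_1$ \cite[Theorem 1.5]{BBP}.
\item[(c)] If $F\in L^2$ is a function of independent variables and $F^{(j)}$ is obtained by resampling the $j$-th one, then $\Var F\le\frac12\sum_jE(F-F^{(j)})^2$ \cite{ES}. Martingale differences satisfy $E|\sum_j\Delta_j|^s\le2\sum_jE|\Delta_j|^s$ for $1\le s\le2$ \cite{vBE}.
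\item[(d)] The convex functions on a ball of $\R^d$ with a given bound and Lipschitz constant have uniform $\epsilon$-nets of size $\exp(C\epsilon^{-d/2})$ \cite{Bro}. For $d\le3$ they therefore form a Donsker class for every probability \cite[Sections 2.5 and 2.7]{vdVW}.
\end{itemize}

The exponent $\beta$ enters the upper bounds through the inequality
\begin{equation}\label{eq:key}
r^{p-1}w\le(w^b)^{\eta}\,(r^a+r^{a-1}w)^{1-\beta-\eta},\qquad r,w\ge0.
\end{equation}
If $b\ge a$, take $\eta=1/b$ and write the left side as $(w^b)^\eta(r^a)^{(p-1)/a}$. If $b<a$, take $\eta=\frac{a-p}{b(a-1)}$ and write it as $(w^b)^\eta(r^{a-1}w)^{(p-1)/(a-1)}$. Note that $0<\eta<1-\beta$ whenever $\beta>0$.

\section{Regularity and stability of the optimal dual potential}

This section gives versions of the growth, uniqueness and stability statements of \cite{Ruan} that need only a first moment of $\nu$.

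\begin{lemma}[\textbf{Slackness and growth}]\label{lm:growth}
Let $\varphi$ and $(X,Y)$ be optimal for $(\mu,\nu)\in P_p\times P_1$. Let $\kappa>0$ satisfy $\kappa\ge\|X\|_p+|m_\nu|$.

$(i)$ Almost surely, $\bar X$ is the minimizer in $Q\varphi(X)$, $E[\varphi(Y)\mid X]=\varphi(\bar X)$, and $\varphi(Y)=\ell_X(Y)$.

$(ii)$ With $C=C(p)$, for all $x$,
\[
|\psi(x)|\le C(\kappa+|x|)^p,\qquad|\nabla\psi(x)|\le C(\kappa+|x|)^{p-1},\qquad|\bar x|\le C(\kappa+|x|).
\]
\end{lemma}

\begin{proof}
\textbf{1}. The outer terms of \eqref{eq:chain} have the same expectation, so both inequalities are equalities. Then $\varphi(Y)-\ell_X(Y)\ge0$ has conditional mean zero.

\textbf{2}. Since $\varphi(m_\nu)\le\nu\varphi=0$, we have $\psi(x)\le|x-m_\nu|^p$. Since $\mu\psi\ge0$, some $x_0$ satisfies $2|x_0-m_\nu|^p-\psi(x_0)\le2\kappa^p$. Thus $|x_0|\le3\kappa$ and $\psi(x_0)\ge-2\kappa^p$. Now $\psi(x)\ge2\psi(x_0)-\psi(2x_0-x)$ gives the first bound. Convexity on $B(x,\kappa+|x|)$ gives the second, and $|\nabla\psi(x)|=p|x-\bar x|^{p-1}$ gives the third.
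\end{proof}

\begin{remark}\label{rmk:U}
By $(i)$, two optimal potentials satisfy $\nabla\psi_1=\nabla\psi_2$ on $\supp\mu$, and $\varphi_1(Y)-\varphi_2(Y)=\psi_1(X)-\psi_2(X)$. This variable has mean zero. So \textup{(U)} holds if and only if $\psi_1-\psi_2$ is constant on $\supp\mu$, and the constant is then zero. This is the case if a dense subset of $\supp\mu$ is connected by rectifiable curves in $\supp\mu$. Condition \textup{(U)} also holds if $\nu$ is equivalent to Lebesgue measure on a connected open set, because there the $\varphi_i$ are locally Lipschitz and $\nabla\varphi_i(Y)=\nabla\psi_i(X)$. These cases cover the uniqueness hypotheses of \cite[Section 4]{Ruan}.
\end{remark}

\begin{lemma}[\textbf{Stability}]\label{lm:stab}
Every $(\mu,\nu)\in P_p\times P_1$ has an optimal potential $\varphi$. Under \textup{(U)} there is a set $G$ with $\nu(G)=1$ and the following property. Whenever $\varphi_k$ is optimal for $(\mu^k,\nu^k)$ and $(\mu^k,\nu^k)\to(\mu,\nu)$ in $W_p\times W_1$,

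$(i)$ $\psi_k\to\psi$ and $\nabla\psi_k\to\nabla\psi$ uniformly on bounded subsets of $\supp\mu$;

$(ii)$ for $y\in G$, $\liminf\varphi_k(y)\ge\varphi(y)$, and $\varphi_k(y_k)\to\varphi(y)<\infty$ for some $y_k\to y$.
\end{lemma}

\begin{proof}
\textbf{1}. Take any such sequence, without assuming (U). By Lemma \ref{lm:growth}, a subsequence of $\psi_k$ converges locally uniformly to a convex function $\tilde\psi$. For fixed $x$ the minimizers $\bar x_k$ are bounded, so a translate of $h$ plus a constant touches $\tilde\psi$ from above at $x$. Hence $\tilde\psi$ is $C^1$ and the gradients converge locally uniformly \cite[Theorem 25.7]{Roc}. Define $\tilde\ell_x$ from $\tilde\psi$ by \eqref{eq:ell}, and let $\tilde\varphi=\sup_x\tilde\ell_x$. Then $Q\tilde\varphi(x)\ge Q\tilde\ell_x(x)=\tilde\psi(x)$.

Realize $Y_k\sim\nu^k$ and $Y\sim\nu$ so that $Y_k\to Y$ a.s.\ and in $L^1$. Since $\varphi_k\ge\ell_{k,x}$ for all $x$, we have $\liminf\varphi_k(Y_k)\ge\tilde\varphi(Y)$. Fatou's lemma, applied to $(\varphi_k-\ell_{k,0})(Y_k)\ge0$, gives $\nu\tilde\varphi\le0$. By weak duality, the growth bound and (b),
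\[
T(\mu,\nu)\ge\mu Q\tilde\varphi-\nu\tilde\varphi\ge\mu\tilde\psi=\lim\mu^k\psi_k=T(\mu,\nu).
\]
So $\tilde\varphi$ is optimal. The nonnegative $C^1$ function $Q\tilde\varphi-\tilde\psi$ vanishes on $\supp\mu$, and so does its gradient. Equality in Fatou's lemma gives $\varphi_k(Y_k)\to\tilde\varphi(Y)$ in $L^1$. Taking $\mu^k=\mu$ and $\nu^k$ finitely supported, and using (a), proves existence.

\textbf{2}. Under (U), Step 1 and Remark \ref{rmk:U} give $(i)$ for the whole sequence. They also give $(Y_k,\varphi_k(Y_k))\to(Y,\varphi(Y))$ in law. Let $G$ consist of those $y$ for which $\varphi(y)=\sup_{x\in\supp\mu}\ell_x(y)$ and $(y,\varphi(y))$ lies in the support of the limit law. Then $\nu(G)=1$ by Lemma \ref{lm:growth}. The first property and $(i)$ give the lower limit in $(ii)$. The second property gives the sequence $y_k$.
\end{proof}

\section{Increment bounds of empirical Wasserstein projection}

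The next lemma is deterministic. The symbol $\sE$ denotes expectation over the auxiliary variables that describe a coupling.

\begin{lemma}[\textbf{Moving one atom}]\label{lm:move}
Let $\mu\in P_p$ and $\nu=\frac1n\sum_{j=1}^n\delta_{y_j}$, and let $\kappa$ be as in Lemma \ref{lm:growth}. There is a pair $(X,K)$, where $X\sim\mu$ and $K$ is a probability vector in $\R^n$ with at most $d+1$ nonzero entries and $\sE K_j=1/n$, such that the following holds with $V=\kappa+|X|$. If $\nu'$ is obtained by moving $y_j$ to $y_j+z$, where $|z|\le n\kappa$, then
\begin{equation}\label{eq:move}
T(\mu,\nu')-T(\mu,\nu)\le C\,\sE\big[V^{p-1}\min\{V,K_j|z|\}\big]+C\kappa^{p-1}\frac{|z|}n,\qquad C=C(p).
\end{equation}
\end{lemma}

\begin{proof}
\textbf{1}. Write $Z=\sum_jK_jy_j$. Consider the laws of $(X,K)$ with $X\sim\mu$, $K$ a probability vector, $\sE K_j=1/n$ and $\sE h(X-Z)=T(\mu,\nu)$. An optimal coupling $(X,y_J)$, with $J$ uniform, provides one by taking for $K$ the conditional law of $J$ given $X$. These laws form a weakly compact set. Choose one that maximizes $\sE|K|^2$.

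Suppose that $K$ has more than $d+1$ nonzero entries with positive probability. Then some $d+2$ fixed entries all exceed some $\epsilon>0$ on an event of positive probability. There is a unit vector $k$ supported on these entries with $\sum k_j=0$ and $\sum k_jy_j=0$. Add $\pm\epsilon k$ to $K$ on this event, with an independent fair sign. This preserves the constraints and increases $\sE|K|^2$, a contradiction.

Draw $J$ from $K$, given $(X,K)$. By Jensen's inequality $(X,y_J)$ is optimal, and strict convexity of $h$ forces $Z=\sE[y_J\mid X]$. Hence $|Z|\le CV$ by Lemma \ref{lm:growth}.

\textbf{2}. We may assume $z\ne0$. The law of $Z'=Z+K_jz$ is dominated by $\nu'$. Let $A=\{K_j|z|>V\}$ and $t=|z|/(n\kappa)\in(0,1]$. Put $\xi=1$ on $A$ and $\xi=t$ off $A$, and define
\[
w=\frac{\sE[\xi Z']}{\sE\xi},\qquad Z''=(1-\xi)Z'+\xi w.
\]
For convex $f$ we have $\sE f(Z'')\le\sE[(1-\xi)f(Z')]+f(w)\sE\xi\le\sE f(Z')$. So the law of $Z''$ is dominated by $\nu'$ as well.

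On $A$ we have $|Z'|\le CK_j|z|$, and off $A$ we have $|Z'|\le CV$. Since $\|V\|_p\le2\kappa$, it follows that $\sE[\xi|Z'|]\le Ct\kappa$. As $\sE\xi\ge t$, we get $|w|\le C\kappa$. Therefore
\[
|Z''|\le CV,\qquad|Z''-Z|\le C\min\{V,K_j|z|\}+CtV.
\]
Now $h(X-Z'')-h(X-Z)\le CV^{p-1}|Z''-Z|$. Taking expectations gives \eqref{eq:move}.
\end{proof}

From now on $\mu\in P_a$ and $\nu\in P_b$. Let $X_j\sim\mu$ and $Y_j\sim\nu$ be the observations, and let $X_j',Y_j'$ be independent copies. Put $\hat Y_j=Y_j\one_{\{|Y_j|\le n\}}$, and define $\hat Y_j'$ likewise. Let $\hat S_n=T(\mu^n,\nu^n)$ be the statistic computed with $\hat Y_j$ in place of $Y_j$. Here $\mu^n$ is $\mu$ or $\mu_n$, and $\nu^n$ is $\nu$ or $\frac1n\sum\delta_{\hat Y_j}$, according to the scheme. Almost surely $\max_{j\le n}|Y_j|/n\to0$. So the truncation is eventually inactive, and $(\mu^n,\nu^n)\to(\mu,\nu)$ in $W_p\times W_1$. Set
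\[
\kappa_n=2+(\mu^n|x|^p)^{1/p}+|m_\nu|+\frac1n\sum_{j\le n}\big(|\hat Y_j|+|\hat Y_j'|\big).
\]
We have $E\exp(\frac1n\sum|\hat Y_j|)\le\exp(2E|Y_1|)$ and $(\mu^n|x|^p)^{a/p}\le\mu^n|x|^a$. Hence $\kappa_n^a$ is uniformly integrable.

Let $D^X_{n,j}$ be the change in $n\hat S_n$ when $X_j$ is replaced by $X_j'$, and $D^Y_{n,j}$ the change when $Y_j$ is replaced by $Y_j'$. Each changes sign when the observation and its copy are exchanged. Their laws do not depend on $j$, and we omit the index when $j=1$.

\begin{lemma}[\textbf{Increments}]\label{lm:incr}
$(i)$ If $\mu$ is sampled, then $|D_n^X|^{1/(1-\alpha)}$ is uniformly integrable. Under \textup{(U)}, $D_n^X\to\psi(X_1')-\psi(X_1)$ in probability.

$(ii)$ If $\nu$ is sampled and $\beta>0$, then $|D_n^Y|^{1/(1-\beta)}$ is uniformly integrable. Under \textup{(U)}, $D_n^Y\to\varphi(Y_1)-\varphi(Y_1')$ in probability.
\end{lemma}

\begin{proof}
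By the sign symmetry, one-sided bounds suffice throughout.

\textbf{1}. Let $\varphi_n$ be optimal for $(\mu^n,\nu^n)$. Weak duality and Lemma \ref{lm:growth} give
\[
D_n^X\ge\psi_n(X_1')-\psi_n(X_1)\ge-C(\kappa_n+|X_1|+|X_1'|)^p.
\]
Since $p/(1-\alpha)=a$, this and Lemma \ref{lm:stab} prove $(i)$.

\textbf{2}. For $(ii)$, fix the data and apply Lemma \ref{lm:move} to $(\mu^n,\nu^n)$ with $\kappa=\kappa_n$. The displacements $z_j=\hat Y_j'-\hat Y_j$ satisfy $|z_j|\le n\kappa_n$. Draw $J$ from $K$ and put $W=\min\{V/K_J,|z_J|\}$. Then $J$ is uniform, and \eqref{eq:move} becomes
\[
D^Y_{n,j}\le C\,\sE[V^{p-1}W\mid J=j]+C\kappa_n^{p-1}|z_j|.
\]
Because $K$ has at most $d+1$ nonzero entries,
\[
\sE[W\mid X,K]=\sum_j\min\{V,K_j|z_j|\}\le(d+1)V.
\]
Thus $\sE[V^a+V^{a-1}W]\le CM_n$, where $M_n=\kappa_n^a+\mu^n|x|^a$ has bounded expectation. Likewise $\sE[\kappa_n^a+\kappa_n^{a-1}|z_J|]\le2M_n$.

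Let $s=1/(1-\beta)$ and $\vartheta=\eta s\in(0,1)$. Apply \eqref{eq:key} to $(V,W)$ and to $(\kappa_n,|z_J|)$. By the inequalities of Jensen and H\"older, every set $I$ of indices satisfies
\[
\frac1n\sum_{j\in I}(D^Y_{n,j})_+^s\le C\Big(\frac1n\sum_{j\in I}|z_j|^b\Big)^{\vartheta}M_n^{1-\vartheta}.
\]
Take $I=\{j:D^Y_{n,j}>t\}$ with $t\ge0$, and average over the data. H\"older's inequality gives
\[
E\big[(D_n^Y)^s;D_n^Y>t\big]\le C\Big(E\big[(|Y_1|+|Y_1'|)^b;D_n^Y>t\big]\Big)^{\vartheta}.
\]
The case $t=0$ shows that $D_n^Y$ is bounded in $L^s$. The right side therefore tends to zero as $t\to\infty$, uniformly in $n$. This proves uniform integrability.

\textbf{3}. Let $\Gamma_{n,j}\ge0$ be the least number such that moving the $j$-th atom of $\nu^n$ by any $z$ with $|z|\le1$ increases $n\hat S_n$ by at most $\Gamma_{n,j}|z|$. Summing \eqref{eq:move} over $j$ gives $\frac1n\sum_j\Gamma_{n,j}\le C\kappa_n^{p-1}$. So $E\Gamma_{n,1}\le C$.

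Assume (U), and let $\varphi_n'$ be optimal for the pair in which $Y_1'$ replaces $Y_1$. Almost surely this pair converges to $(\mu,\nu)$, and $Y_1,Y_1'\in G$. Choose $y_n\to Y_1$ with $\varphi_n'(y_n)\to\varphi(Y_1)$. Move the first atom from $Y_1$ to $y_n$ and then to $Y_1'$, using weak duality for the second move. For large $n$,
\[
D_n^Y\le\Gamma_{n,1}|y_n-Y_1|+\varphi_n'(y_n)-\varphi_n'(Y_1').
\]
By Lemma \ref{lm:stab}, $\big(D_n^Y-\varphi(Y_1)+\varphi(Y_1')\big)_+/(1+\Gamma_{n,1})\to0$ almost surely. Since $\Gamma_{n,1}$ is tight, the proof is complete.
\end{proof}

\section{Central limit theorem}

Define
\[
L_n=(\mu_n-\mu)\psi-(\nu_n-\nu)\varphi,\qquad\sigma^2=\Var_\mu\psi+\Var_\nu\varphi,
\]
where the terms belonging to a marginal that is not sampled are omitted.

\begin{theorem}[\textbf{Fluctuations}]\label{thm:clt}
Let $a\ge p>1$, $b>1$, $\mu\in P_a$ and $\nu\in P_b$. In each of the three schemes there are constants $c_n$ such that the following hold.

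$(i)$ If $\gamma\ge1/2$ and \textup{(U)} holds, then $\sigma^2<\infty$ and $\sqrt n(S_n-c_n)\to\mathcal N(0,\sigma^2)$ weakly.

$(ii)$ If $0<\gamma<1/2$, then $n^\gamma(S_n-c_n)\to0$ in probability.

One may take $c_n=ES_n$ if $\nu\in P_p$ or $\nu$ is not sampled. In case $(i)$, $n\Var S_n\to\sigma^2$ if $\nu\in P_{2p}$ or $\nu$ is not sampled.
\end{theorem}

Since $T(\mu,\nu)\ge|m_\mu-m_\nu|^p$, the last two conditions on a sampled $\nu$ are necessary for $S_n$ to have a finite mean and a finite variance, respectively.

\begin{proof}
Take $c_n=E\hat S_n$. As $P(S_n\ne\hat S_n)\to0$, it suffices to prove $(i)$ and $(ii)$ for $\hat S_n$.

\textbf{1}. If $\gamma\ge1/2$, the convergences in Lemma \ref{lm:incr} hold in $L^2$. In particular $\sigma^2<\infty$. The limits are exactly the increments of $nL_n$. As in \cite{dBL}, the Efron--Stein inequality now gives $n\Var(\hat S_n-L_n)\to0$. The classical central limit theorem for $L_n$ proves $(i)$, and also $n\Var\hat S_n\to\sigma^2$.

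\textbf{2}. If $0<\gamma<1/2$, let $s=1/(1-\gamma)\in(1,2)$. Order the at most $2n$ observations. Let $\mathcal F_j$ be generated by the first $j$ of them, and let $D_j$ be the increment belonging to the $j$-th. Then
\[
\hat S_n-c_n=-\frac1n\sum_jE[D_j\mid\mathcal F_j].
\]
Split $D_j$ into its parts on $\{|D_j|\le t\}$ and $\{|D_j|>t\}$. By the sign symmetry, each part has conditional mean zero given $\mathcal F_{j-1}$. Use orthogonality for the first parts and (c) for the second. This gives
\[
\|\hat S_n-c_n\|_s\le Ctn^{-1/2}+Cn^{-\gamma}\max_j\big\|D_j\one_{\{|D_j|>t\}}\big\|_s.
\]
Multiply by $n^\gamma$, let $n\to\infty$ and then $t\to\infty$. Lemma \ref{lm:incr} yields $(ii)$.

\textbf{3}. Suppose that $\nu\in P_{qp}$ is sampled, where $q=1$, or $q=2$ in case $(i)$. Let $N$ count the $j\le n$ with $|Y_j|>n$. Projecting onto the Dirac mass at the mean of the vertex shows that
\[
|S_n-\hat S_n|^q\le C\sum_{j\le n}\big(\kappa_n^{qp}+N^{qp-1}|Y_j/n|^{qp}\big)\one_{\{|Y_j|>n\}}.
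\]
Given $Y_j$, both $\kappa_n^{qp}$ and $N^{qp-1}$ have bounded expectation. Here we use that $nP(|Y_1|>n)$ is bounded, and that $a\ge qp$ if $\mu$ is sampled. Thus
\[
E|S_n-\hat S_n|^q\le Cn^{1-qp}E\big[|Y_1|^{qp};|Y_1|>n\big]=o\big(n^{1-\max\{b,qp\}}\big).
\]
For $q=1$ this is $o(n^{-\gamma})$, since $\gamma\le1-1/b\le b-1$. For $q=2$ it is $o(1/n)$.
\end{proof}

\begin{remark}
Equal sample sizes were used only to simplify notation. With $m$ observations of $\mu$ and $m/(m+n)\to\lambda\in(0,1)$, the same proof gives $(i)$ with normalization $\sqrt{mn/(m+n)}$ and variance $(1-\lambda)\Var_\mu\psi+\lambda\Var_\nu\varphi$.
\end{remark}

\section{Sharpness of the moment assumption}

Let $\mathcal D$ be the set of absolutely continuous pairs in $P_a\times P_b$. It is complete for the distance
\[
\int(1+|x|^a)\,d|\mu-\mu'|+\int(1+|y|^b)\,d|\nu-\nu'|.
\]

\begin{theorem}[\textbf{Lower bound}]\label{thm:sharp}
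Let $d\ge1$, $a\ge p>1$, $b>1$ and $0<\omega_n\to\infty$, and fix one of the three schemes. For all $(\mu,\nu)$ in a dense $G_\delta$ subset of $\mathcal D$, both densities are a.e.\ positive on $\R^d$, so that \textup{(U)} holds, and
\[
\omega_nn^\gamma(S_n-c_n)\quad\text{is not tight for any constants }c_n.
\]
If $\nu$ is sampled and $b\le a$, then for every $v\in\R^d$ there is a pair with these two properties such that the translate of $\mu$ by $-v$ is dominated by $\nu$ in the convex order.
\end{theorem}

For $\gamma<1/2$, the choice $\omega_n=n^{1/2-\gamma}$ rules out every limit law at scale $\sqrt n$. In the last statement the optimal potential is $\varphi(y)=\nabla h(v)\cdot(y-m_\nu)$, because $\mu Q\varphi=h(v)\ge T(\mu,\nu)$. Its variance under $\nu$ is finite and positive when $b\ge2$ and $v\ne0$. The case $v=0$ is the null hypothesis of the test in \cite{KKRW}.

The construction rests on the fact that one distant atom of the vertex can serve a piece of $\mu$ whose mass is much larger than $1/n$.

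\begin{lemma}[\textbf{One distant atom}]\label{lm:gain}
There are $c,C_0>0$, depending only on $p$, with the following property. Let $e$ be a unit vector, $M>0$, $u\ge1/n$, and
\[
C_0M\le\varrho:=\frac R{nu}\le r.
\]
Let $\mu$ be supported in $B(0,r+M)$, with $\mu(B(re,M))\ge u$. Let $y_1,\dots,y_n\in B(0,M)$. Then replacing $y_1$ by any $y_1'\in B(Re,M)$ lowers $T(\mu,\frac1n\sum\delta_{y_j})$ by at least $c\,r^{p-1}R/n$.
\end{lemma}

\begin{proof}
Let $(X,y_J)$ be optimal before the replacement, with $J$ uniform and with cost $T_0$. Using $X$ and independent randomization, choose events $A_1\subset A\subset\{|X-re|\le M\}$ such that
\[
P(A)=u,\qquad P(A_1\mid\mathcal F)=\frac{\one_A}{nu},\qquad\text{where }\mathcal F=\sigma(X,A).
\]
Then $E[y_J\mid\mathcal F]=\bar X$ and $P(A_1)=1/n$. Exchange the labels carried by $A_1\setminus\{J=1\}$ and $\{J=1\}\setminus A_1$, which have equal probability. This gives a uniform index $J'$ with $\{J'=1\}=A_1$ and $P(J'\ne J)\le2/n$.

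Put $Z=E[y_{J'}\mid\mathcal F]$. Then $|Z|\le M$ and $E|Z-\bar X|\le4M/n$, so
\[
Eh(X-Z)\le T_0+Cr^{p-1}M/n.
\]
After the replacement, $Z'=Z+\one_A(y_1'-y_1)/(nu)$ is admissible. On $A$ we have $|X-Z|\ge r-2M$ and $|X-Z'|\le r-\varrho+4M$. If $C_0\ge12$, then on $A$
\[
h(X-Z)-h(X-Z')\ge(r-2M)^{p-1}(\varrho-6M)\ge2^{-p}r^{p-1}\varrho.
\]
The cost thus drops by at least $(2^{-p}R-CM)r^{p-1}/n$. Since $R\ge\varrho\ge C_0M$, the claim follows for large $C_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Fix a pair $(\mu^0,\nu^0)\in\mathcal D$ with bounded supports, a vector $v$, and $\epsilon\in(0,1)$. Choose $M\ge|v|+1$ so that both supports lie in $B(0,M)$. Let $U_z$ be the uniform law on $B(z,1)$. For each large $n$ we construct a perturbation of the pair. Use Step 1 in the vertex scheme, and in the double scheme when $b\le a$. In these cases $\gamma=\beta$. In the other cases $\gamma=\alpha$, and we use Step 2.

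\textbf{1}. Set
\[
R=\epsilon n^{1/b},\qquad r=\epsilon n^{\tau},\qquad\tau=\min\Big\{\frac1a,\frac{1-1/b}{a-1}\Big\},\qquad u=\frac1n\max\Big\{1,\frac Rr\Big\}.
\]
Then $R\ge r$ exactly when $b\le a$, and
\[
ur^a=\epsilon^a,\qquad\frac{R^b}n=\epsilon^b,\qquad\frac{r^{p-1}R}n=\epsilon^pn^{-\beta},\qquad\varrho=\min\{r,R\}\to\infty.
\]
Define
\[
\mu=(1-u)\mu^0+uU_{re+v},\qquad\nu=(1-u)\nu^0+\Big(u-\frac1n\Big)U_0+\frac1nU_{Re}.
\]
The distance from $(\mu^0,\nu^0)$ tends to $\epsilon^a+\epsilon^b$. Call $U_{Re}$ the rare component. Suppose that no observation comes from it. By Lemma \ref{lm:gain}, replacing one observation by a rare one changes $S_n$ by at least $\delta_n=c\epsilon^pn^{-\gamma}$.

In the double scheme this requires $\mu_n(B(re,M))\ge u$. That event has probability at least $1/4$ for large $n$. Indeed, a binomial variable with parameters $n,u$ reaches its mean with probability tending to $1-1/\mathrm e$ if $nu=1$, and to $1/2$ if $nu\to\infty$.

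\textbf{2}. Set $r=\epsilon n^{1/a}$, $\mu=(1-\frac1n)\mu^0+\frac1nU_{re}$ and $\nu=\nu^0$. The distance from $(\mu^0,\nu^0)$ tends to $\epsilon^a$, and the rare component is now $U_{re}$. All barycenters lie in $B(0,M)$. Keeping them fixed, we see that replacing a rare observation by a point of $B(0,M)$ lowers $S_n$ by at least
\[
\frac{(r-1-M)^p-(2M)^p}n\ge c\epsilon^pn^{-\gamma}=\delta_n.
\]

\textbf{3}. In either case let $N$ be the number of rare observations. Both $P(N=0)$ and $P(N=1)$ are at least $1/4$. The conditional laws of $S_n$ given these two events can be coupled by changing one observation. The two values then differ by at least $\delta_n$ with probability at least $1/4$. Hence
\[
P\big(|S_n-t|\ge\delta_n/2\big)\ge\frac1{16}\qquad\text{for every }t\in\R.
\]
The same bound holds with $t$ replaced by an independent copy $S_n'$ of $S_n$.

\textbf{4}. Let
\[
O_k=\Big\{(\mu,\nu)\in\mathcal D:\ P\big(\omega_nn^\gamma|S_n-S_n'|>k\big)>\tfrac1{20}\text{ for some }n\ge k\Big\}.
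\]
By (b), the law of $S_n$ is weakly continuous in $(\mu,\nu)\in\mathcal D$, so $O_k$ is open. Pairs with bounded supports are dense, $\epsilon$ is arbitrary, and $\omega_nn^\gamma\delta_n\to\infty$. So $O_k$ is dense.

Let $O_k'$ consist of the pairs for which the zero set of each density meets $B(0,k)$ in volume less than $1/k$. This set is open. It is dense, because we can mix a small amount of the uniform law on a large ball into $\nu$, and the same amount of its translate by $v$ into $\mu$. By Baire's theorem $\bigcap_k(O_k\cap O_k')$ is a dense $G_\delta$. On this set $\omega_nn^\gamma(S_n-S_n')$ is not tight, which proves the first assertion.

\textbf{5}. For the last assertion, replace $\mathcal D$ by the closure of those pairs in $\mathcal D$ that have bounded supports and satisfy the required order relation. The relation passes to the closure. When $b\le a$ we have $ur=R/n$, so $u\delta_{re}\le_{cx}(u-\frac1n)\delta_0+\frac1n\delta_{Re}$. Convolution and mixing preserve the convex order. Hence the perturbations of Steps 1 and 4 stay in this complete space, and the same argument applies.
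\end{proof}

\section{Centering at the population cost}

\begin{theorem}[\textbf{Estimation error}]\label{thm:bias}
Let $a\ge p>1$ and $b>1$. Fix a scheme with $\gamma>0$, and put $\theta_*=\min\{\gamma,1/2,2/d\}$.

$(i)$ For all $(\mu,\nu)\in P_a\times P_b$ and $\theta<\theta_*$, the sequence $n^\theta(S_n-T(\mu,\nu))$ is tight.

$(ii)$ If in addition $d\le3$, $\gamma>1/2$ and \textup{(U)} holds, then
\[
\sqrt n\,(S_n-T(\mu,\nu))\to\mathcal N(0,\sigma^2)\quad\text{weakly}.
\]

$(iii)$ For each $\theta>\theta_*$, tightness in $(i)$ fails for some pair in $P_a\times P_b$ satisfying \textup{(U)}. For each $d\ge4$, the conclusion of $(ii)$ fails for a compactly supported pair satisfying \textup{(U)}.
\end{theorem}

We need a one-sided form of the usual chaining bound that takes the mass of the supports into account.

\begin{lemma}\label{lm:chain}
Let $\mathcal G$ be a class of Borel functions with $0\le g\le t$ and $\nu(g>0)\le u$. Suppose that it has uniform $\epsilon t$-nets of size $\exp(H\epsilon^{-d/2})$ for $0<\epsilon\le1$, where $H\ge1$. If $0<\theta\le1/2$ and $\theta<2/d$, then
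\[
E\sup_{g\in\mathcal G}\big((\nu-\nu_n)g\big)_+\le C(d,\theta)\,t\,u^{1-\theta}(H/n)^\theta.
\]
Each single $g\in\mathcal G$ satisfies $E|(\nu-\nu_n)g|\le2tu^{1-\theta}n^{-\theta}$.
\end{lemma}

\begin{proof}
The last claim follows from $E|(\nu-\nu_n)g|\le t\min\{2u,\sqrt{u/n}\}$. For the first, let $\delta=H/(nu)$. We may assume $\delta<1$, since the supremum is at most $tu$.

Put $\epsilon_l=2^{-l}$, let $g_l$ be a net point within $\epsilon_lt$ of $g$, and set $\pi_lg=(g_l-\epsilon_lt)_+$ for $l\ge1$ and $\pi_0g=0$. Then $0\le g-\pi_lg\le2\epsilon_lt\one_{\{g>0\}}$. Stop at the first $L$ with $\epsilon_L\le\delta^\theta$. The remainder satisfies $(\nu-\nu_n)(g-\pi_Lg)\le2tu\delta^\theta$.

The differences $\pi_lg-\pi_{l-1}g$ are bounded by $4\epsilon_lt$ and vanish off sets of mass at most $u$. There are at most $\exp(2H\epsilon_l^{-d/2})$ of them. By Bernstein's inequality \cite[Section 2.2]{vdVW}, level $l\le L$ contributes at most
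\[
Ctu\big(\delta^{1/2}\epsilon_l^{1-d/4}+\delta\epsilon_l^{1-d/2}\big)\le Ctu\,\delta^\theta\epsilon_l^{(1/\theta-d/2)/2},
\]
where we used $\delta\le(2\epsilon_l)^{1/\theta}$. These terms are summable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bias}]
Fix $0<\theta\le1/2$ with $\theta<\min\{\gamma,2/d\}$. For $(ii)$ take $\theta=1/2$. Translate both measures so that $0\in\supp\mu$. With probability tending to one, Lemma \ref{lm:growth} applies to all pairs below with one fixed $\kappa$, and we work on this event. Constants may depend on $\mu$ and $\nu$. Steps 1--4 treat the vertex scheme.

\textbf{1}. For $\lambda\in\{1,\frac12,\frac14,\dots\}$, let $\nu^\lambda=\lambda\nu+(1-\lambda)\nu_n$, and let $\varphi^\lambda$ be optimal for $(\mu,\nu^\lambda)$. We take $\varphi^1=\varphi$ deterministic. For $\lambda\le1/2$, weak duality gives
\[
T(\mu,\nu^\lambda)-T(\mu,\nu^{2\lambda})\le\lambda(\nu-\nu_n)\varphi^\lambda.
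\]
Sum over $\lambda$ and use (b). Together with weak duality for $\varphi$, this yields
\begin{equation}\label{eq:mix}
(\nu-\nu_n)\varphi\le T(\mu,\nu_n)-T(\mu,\nu)\le\sum_{\lambda\le1/2}\lambda\,(\nu-\nu_n)\varphi^\lambda.
\end{equation}
The purpose of the mixtures is that $\nu\le\nu^\lambda/\lambda$, so bounds under $\nu^\lambda$ transfer to $\nu$.

\textbf{2}. Fix $\lambda$. Let $\ell_x$ belong to $\varphi^\lambda$, and let $(X,Y)$ be optimal for $(\mu,\nu^\lambda)$. Put $f=\varphi^\lambda-\ell_0$ and $f_{1/2}=0$, and for $r=1,2,4,\dots$ let
\[
f_r=\max\{\ell_x-\ell_0:x\in\supp\mu,\ |x|\le r\}.
\]
Then $0\le f_r\le f$, and a.s.\ $f_r(Y)=f(Y)$ when $|X|\le r$. Moreover $f$ vanishes at a point of norm at most $C$, namely the point where $\ell_0$ supports $\varphi^\lambda$.

The slopes occurring in $f_r$ form a compact subset of $B(0,Cr^{p-1})$. As in Auerbach's lemma, choose among them a basis of their span with maximal volume. By Cramer's rule, every slope has coefficients in $[-1,1]$ in this basis. Let $A_r$ be the $d\times d$ matrix whose rows are the basis vectors divided by $Cr^{p-1}$, padded with zero rows, where $C$ is chosen so that $\|A_r\|\le1$. Then
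\begin{equation}\label{eq:form}
(f_r-f_{r/2})(y)=r^{p-1}(F_1-F_2)(A_ry),
\end{equation}
where $F_1,F_2$ are convex and $C$-Lipschitz on $\R^d$, with $|F_i(0)|\le C$.

Let $q$ be one of these slopes. Since $|\ell_x(0)|\le Cr^p$ for $|x|\le r$, we have $q\cdot Y\le f(Y)+Cr^p$. Lemma \ref{lm:growth} gives $\sE[f(Y)\mid X]\le C(1+|X|)^p$. Hence
\[
\sE\big[|q\cdot Y|\bigm|X\big]=2\sE[(q\cdot Y)_+\mid X]-q\cdot\bar X\le C(r+|X|)^p.
\]
Let $\Omega_r=\{f_r>f_{r/2}\}$. For $r\ge2$, $Y\in\Omega_r$ forces $|X|>r/2$. Summing the last bound over the basis, we obtain for all $r\ge1$
\begin{equation}\label{eq:mass}
\nu^\lambda(\Omega_r)\le Cr^{-a},\qquad\int_{\Omega_r}|A_ry|\,d\nu^\lambda\le Cr^{1-a}.
\end{equation}

\textbf{3}. Let $w$ and $R$ also range over $1,2,4,\dots$. Let $\chi_w$ be the piecewise linear partition of unity on $[0,\infty)$ with $\chi_w$ supported in $[w/2,2w]$, and $\chi_1$ supported in $[0,2]$. Let $\Sigma_R=\{R/2<|y|\le R\}$ for $R\ge2$, and $\Sigma_1=B(0,1)$. Then $f$ is $\nu^\lambda$-a.e.\ the sum of the nonnegative functions
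\[
g_{r,w,R}(y)=(f_r-f_{r/2})(y)\,\chi_w(|A_ry|)\,\one_{\Sigma_R}(y),\qquad w\le R.
\]
Put $\Lambda=\max\{r^a,r^{a-1}w,R^b\}$. By \eqref{eq:form}, \eqref{eq:key}, \eqref{eq:mass} and Markov's inequality,
\begin{equation}\label{eq:piece}
0\le g_{r,w,R}\le Cr^{p-1}w\le C\Lambda^{1-\beta},\qquad\nu(g_{r,w,R}>0)\le\frac C{\lambda\Lambda}.
\end{equation}

Consider the deterministic class of all functions of this form that satisfy \eqref{eq:piece}, with $F_1,F_2$ as in \eqref{eq:form} and any matrix of norm at most one. The function $(F_1-F_2)\chi_w(|\cdot|)$ is $C$-Lipschitz. Approximate $F_1,F_2$ within $c\epsilon w$ on $B(0,2w)$ by (d), and approximate the matrix within $c\epsilon/R$. This shows that Lemma \ref{lm:chain} applies with $H=C\log(2R)$. So $(\nu-\nu_n)g_{r,w,R}$ is at most a nonnegative variable whose expectation is bounded by
\begin{equation}\label{eq:sum}
C\lambda^{\theta-1}\Lambda^{\theta-\beta}\log(2R)\,n^{-\theta}.
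\end{equation}
For $\lambda=1$ the pieces are deterministic, and the same bound holds for the absolute value.

After multiplication by $\lambda$, the bounds \eqref{eq:sum} are summable over $\lambda,r,w,R$, because $0<\theta<\beta$ and $\Lambda\ge\max\{r,w,R\}$. The affine part satisfies $|(\nu-\nu_n)\ell_0|\le C|m_{\nu_n}-m_\nu|$, whose expectation is at most $Cn^{-\theta}$ by (c). Now \eqref{eq:mix} proves $(i)$.

\textbf{4}. For $(ii)$, subtract $(\nu-\nu_n)\varphi$ throughout \eqref{eq:mix}. It remains to bound
\[
\sqrt n\sum_{\lambda\le1/2}\lambda\,(\nu-\nu_n)(\varphi^\lambda-\varphi)
\]
from above by a quantity that tends to zero in probability. By Step 3 we may discard the terms with $\lambda<\lambda_0$ or $\max\{r,R\}>r_0$, at the price of an error with arbitrarily small expectation.

For each remaining $\lambda$, the retained pieces add up to $f_{r_0}\one_{B(0,r_0)}$. This function lies in a fixed Donsker class by (d). By Lemma \ref{lm:stab}$(i)$, it converges uniformly and almost surely to the corresponding function for $\varphi$. The slope of $\ell_0$ converges as well. Asymptotic equicontinuity gives $S_n-T(\mu,\nu)=L_n+o_P(n^{-1/2})$, and $(ii)$ follows.

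\textbf{5}. Suppose that $\mu$ is sampled, and let $\nu'$ be $\nu$ or $\nu_n$. Let $\psi'$ and $\psi''$ be the transforms of optimal potentials for $(\mu,\nu')$ and $(\mu_n,\nu')$. Then
\[
(\mu_n-\mu)\psi'\le T(\mu_n,\nu')-T(\mu,\nu')\le(\mu_n-\mu)\psi''.
\]
Let $F$ range over the convex functions that obey the bounds on $\psi$ in Lemma \ref{lm:growth}$(ii)$. Apply Lemma \ref{lm:chain}, for the measure $\mu$, to the functions $(Cr^p\pm F)\one_{\Sigma_r}$ and to the single function $Cr^p\one_{\Sigma_r}$. Here $t=Cr^p$, $u=Cr^{-a}$ and $H=C$. We get
\[
E\sup_F\big|(\mu_n-\mu)(F\one_{\Sigma_r})\big|\le Cr^{a(\theta-\alpha)}n^{-\theta},
\]
which is summable over $r$. Under (U), $\psi'$ and $\psi''$ converge to $\psi$ uniformly on bounded subsets of $\supp\mu$. In case $(ii)$, the argument of Step 4 therefore shows that both bounds equal $(\mu_n-\mu)\psi+o_P(n^{-1/2})$. This proves $(i)$ and $(ii)$ in the non-vertex scheme. Adding the estimates for the vertex scheme gives the double scheme.

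\textbf{6}. For $(iii)$, Theorem \ref{thm:sharp} covers $\theta>\gamma$. For the other cases, let $\nu$ be uniform on $I=[1,2]^d$ and $\mu$ uniform on $2I$. Take $\varphi=h$, so that $\psi(x)=2h(x/2)$. The coupling $X=2Y$ shows that $T(\mu,\nu)=\mu\psi-\nu\varphi$. Thus $\varphi$ is optimal up to an additive constant, (U) holds, and $\sigma>0$.

Let $(X,Y)$ be optimal for the pair defining $S_n$. Since $h$ is convex, and strongly convex on $I$,
\[
h(X-\bar X)+h(\bar X)\ge\psi(X)+c|\bar X-X/2|^2,\qquad
\sE h(Y)\ge\sE h(\bar X)+c\,\sE|Y-\bar X|^2.
\]
Consequently $S_n-T(\mu,\nu)\ge L_n+c\,\sE|Y-X/2|^2$.

At least one of $Y$ and $X/2$ takes only $n$ values. The balls of radius $cn^{-1/d}$ around these values have total volume at most $1/4$. With probability tending to one, the law of the other variable gives their union mass at most $1/2$. Then
\[
S_n-T(\mu,\nu)\ge L_n+cn^{-2/d}.
\]
Since $\sqrt nL_n\to\mathcal N(0,\sigma^2)$, this excludes tightness for $\theta>\min\{1/2,2/d\}$. It also excludes a centered normal limit when $d\ge4$.
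\end{proof}

\end{document}
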